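\documentclass[a4paper,10pt]{amsart}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title[The tail of the condition number]{On the tail of the condition number of random tensor rank decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine the tail of the geometric condition number $\kappa$ of a tensor rank decomposition whose factor matrices have independent standard normal entries. Fix a format $n_1\ge\dots\ge n_d$ with $d\ge3$, and a rank between $2$ and a fraction $1-C_dn_d^{-1/3}$ of the parameter-count bound, beyond which $\kappa$ is identically infinite. We prove that $\Prob[\kappa>t]\sim c\,t^{-\lambda}(\log t)^{\mu-1}$, with explicit $\lambda$ and $\mu$ that do not depend on the rank. This range of ranks is nonempty only for large $n_d$; rank two is treated in every format. For $d=3$ we find $\lambda=n_3-1$. Hence, in this range, the moments that Breiding and Vannieuwenhoven showed to be infinite are the only infinite ones, and their conjecture on the finiteness of the mean holds for an asymptotically optimal range of ranks as $n_3\to\infty$. For $d\ge4$, moments can diverge earlier than their condition number theorem predicts. The reason is that $\kappa$ can grow like the inverse cube of the distance to ill-posedness, which also rules out a converse to that theorem.
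\end{abstract}
\maketitle

{\small {\bf Keywords} tensor rank decomposition; CPD; condition number; ill-posed problems; tail asymptotics; Terracini matrix}

{\small {\bf Subject class} Primary 15A69, 65F35; Secondary 60B20, 14N07, 14P10}

\section{Introduction}
A \emph{tensor rank decomposition}, or CPD, writes an array in $\R^{n_1\times\dots\times n_d}$ as a shortest possible sum
\[
\A_1+\dots+\A_r,\qquad \A_i=a_i^1\otimes\dots\otimes a_i^d,\quad a_i^k\in\R^{n_k}\setminus\{0\}.
\]
In applications the summands are the quantities of interest, while only a noisy version of their sum is observed. One therefore wants to know how much an error in the sum can be amplified in the summands.

Let $d\ge3$ and $n_1\ge\dots\ge n_d\ge2$, and put
\[
m_k:=n_k-1,\qquad n:=1+m_1+\dots+m_d,\qquad \Pi:=n_1\cdots n_d .
\]
The rank-$1$ tensors form the $n$-dimensional Segre manifold. If $T_i$ is its tangent space at $\A_i$, then by \cite[Theorem 1.1]{BV18} the \emph{geometric condition number} of the decomposition is
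\begin{equation}\label{eq:kappa}
\kappa=\kappa(\A_1,\dots,\A_r)=\sup_{0\ne v\in T_1\times\dots\times T_r}\frac{(\|v_1\|^2+\dots+\|v_r\|^2)^{1/2}}{\|v_1+\dots+v_r\|}.
\end{equation}
It depends only on the lines spanned by the $a_i^k$. The tuples of lines with $\kappa=\infty$ form the \emph{ill-posed locus} $\Sigma$. Every tuple is ill-posed when $r$ exceeds the \emph{parameter-count bound} $\Pi/n$.

We study $\kappa$ for \emph{random rank-$1$ tuples}, meaning that all $a_i^k$ are independent standard Gaussian vectors. This study was begun by Breiding and Vannieuwenhoven \cite{BV20}. Their main theorem is the inequality
\begin{equation}\label{eq:BV}
\kappa\ge 1/\dist_{\mathrm w}(\,\cdot\,,\Sigma),
\end{equation}
where $\dist_{\mathrm w}$ is a weighted product of Fubini--Study distances. They deduced that $\E\,\kappa^p=\infty$ as soon as $p$ reaches the codimension of $\Sigma$, and hence for all $p\ge n_3-1$ when $d=3$ and $r\ge2$. They conjectured that for $n_3\ge3$ the mean is finite for all ranks up to some $r^\star$ with $2\le r^\star\le\Pi/n$. For third-order tensors our results give the following.

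\begin{cor}\label{cor:three}
There is an absolute constant $C$ with the following property. Let $n_1\ge n_2\ge n_3\ge2$ and
\[
2\le r\le\max\Bigl\{2,\;n_2-n_3+1,\;\bigl(1-Cn_3^{-1/3}\bigr)\frac{n_1n_2n_3}{n_1+n_2+n_3-2}\Bigr\}.
\]
Let $\mu$ be the number of indices $k$ with $n_k=n_3$. Then a random rank-$1$ tuple of length $r$ satisfies
\[
\Prob[\kappa>t]\sim c\,t^{-(n_3-1)}(\log t)^{\mu-1}\qquad(t\to\infty)
\]
for some $c>0$ depending on the format and on $r$. In particular, $\E\,\kappa^p<\infty$ if and only if $p<n_3-1$. Moreover, $\Sigma$ has codimension exactly $n_3-1$.
\end{cor}

So the conjecture is true, and $r^\star=(1-o(1))\Pi/n$ is admissible as $n_3\to\infty$, uniformly in $n_1$ and $n_2$. The statement about the codimension was obtained in \cite[Proposition 3.7]{BV20} by computer algebra for $r=2$ and $n_1\le10$.

The closest later result is due to Beltr\'an, Breiding and Vannieuwenhoven \cite[Lemma 3.1 and Theorem 1.4]{BBV19}. For $d=3$ they bound $\kappa$ from below in terms of a single angle between two factors, which gives $\Prob[\kappa>t]\ge c\,t^{-(n_3-1)}$. In \cite{BBV23} the same authors put a Gaussian density on the tensor instead of on its factors, and show that the mean is then infinite in most cases. For the present model they leave finiteness open. Work on smoothed analysis, starting with \cite{BCMV14}, bounds least singular values of Khatri--Rao products with high probability, which is a different question from the exact decay of the tail. We know of no published upper bound that matches the lower bounds of \cite{BV20,BBV19}.

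\subsection*{Statement of the technical contributions}
It was proposed in \cite{BV20} to obtain upper bounds from a local converse to \eqref{eq:BV}. Our first theorem shows that such a converse fails near tuples with coinciding summands, and identifies the quantity to be used in place of the distance. Let $\theta_k(i,j)$ be the sine of the angle between $a_i^k$ and $a_j^k$, and let
\[
\Theta(i,j):=\text{the product of the three largest of }\theta_1(i,j),\dots,\theta_d(i,j).
\]
Let $\sigma_k$ be the $r$th singular value of the matrix with columns $a_i^k/\|a_i^k\|$, $1\le i\le r$; it is zero if $r>n_k$.

\begin{thm}\label{thm:det}
Let $d\ge3$ and $r\ge2$.
\begin{enumerate}
\item Every rank-$1$ tuple satisfies $\kappa\ge c_d/\min_{i\ne j}\Theta(i,j)$, where $c_d>0$ depends only on $d$.
\item For any three distinct modes $k,l,p$ we have
\[
\kappa\le\frac{\sqrt2\,r}{\sigma_k\,\sigma_l\,\min_{i\ne j}\theta_p(i,j)}.
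\]
In particular, $c_d\le\kappa\cdot\Theta(1,2)\le4\sqrt2$ when $r=2$ and $\Theta(1,2)\neq0$.
\item Unless $\kappa$ is identically infinite, there are $c,C>0$ and tuples $x_\epsilon$, for all small $\epsilon>0$, with $c\epsilon\le\dist_{\mathrm w}(x_\epsilon,\Sigma)\le C\epsilon$ and $\kappa(x_\epsilon)\ge c\epsilon^{-3}$.
\end{enumerate}
\end{thm}

The main theorem says that the lower bound in (1), which involves only two summands, has the same tail as $\kappa$ up to a constant factor, for nearly all ranks. Define
\begin{equation}\label{eq:lambda}
\lambda_1:=\frac13\sum_{k\ge1}m_k,\quad \lambda_2:=\frac12\sum_{k\ge2}m_k,\quad \lambda_3:=\sum_{k\ge3}m_k,\qquad
\lambda:=\min_j\lambda_j,\quad \mu:=\#\{j\mid\lambda_j=\lambda\}.
\end{equation}

\begin{thm}\label{thm:tail}
For every $d\ge3$ there is a constant $C_d$ with the following property. Let $n_1\ge\dots\ge n_d\ge2$ and assume one of the following:
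\begin{enumerate}
\item[(a)] $2\le r\le(1-C_d\,n_d^{-1/3})\,\Pi/n$;
\item[(b)] $r=2$;
\item[(c)] $d=3$ and $2\le r\le n_2-n_3+1$.
\end{enumerate}
Then there is $c>0$, depending on the format and on $r$, such that a random rank-$1$ tuple of length $r$ satisfies
\[
\Prob[\kappa>t]\sim c\,t^{-\lambda}(\log t)^{\mu-1}\qquad(t\to\infty).
\]
In particular, $\E\,\kappa^p<\infty$ if and only if $p<\lambda$.
\end{thm}

For $d\ge4$ the divergence statement also improves on \cite{BV20}. For instance, let $r=2$ and $n_1=\dots=n_d=N$. By Theorem~\ref{thm:det}, $\Sigma$ has codimension $(d-2)(N-1)$, whereas the moments diverge from $p=d(N-1)/3$ onwards.

For the first moment in cubic formats, the method gets closer still to the parameter-count bound.

\begin{thm}\label{thm:cubic}
For every $d\ge3$ there is a constant $C_d'$ such that $\E\,\kappa<\infty$ whenever $n_1=\dots=n_d=N$ and $2\le r\le(1-C_d'/N)\,\Pi/n$.
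\end{thm}

For $N\times N\times N$ tensors this covers all ranks up to $N^2/3-O(N)$.

The main work is the upper bound in Theorem~\ref{thm:tail}(a). As is customary for least singular values \cite{RV08}, we treat separately the vectors $v$ in \eqref{eq:kappa} that are concentrated on few summands and those that are spread out. The first kind is controlled by Theorem~\ref{thm:det}(2). For the second kind we prove a much lighter tail. The key step is to multiply copies of one minor of the Jacobian, taken in shifted windows of coordinates. With $h$ spare coordinates in each mode, this shows that the volume spanned by the tangent spaces has negative moments of all orders below $h/n$, whereas its degree alone gives only orders below $1/n$.

\subsection*{Structure of the article}
Section~\ref{sec:prelim} fixes notation and collects standard facts. The probabilistic results are proved in Section~\ref{sec:tail}, assuming Theorem~\ref{thm:det} and one technical estimate, Proposition~\ref{prop:trim}. The former is proved in Section~\ref{sec:det} and the latter in Appendix~\ref{app}. Section~\ref{sec:concl} lists what remains open.

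\section{Preliminaries and notation}\label{sec:prelim}
In the proofs, $c$ and $C$ denote positive deterministic constants that may depend on the format and on $r$, and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. Constants with subscript $d$ depend only on $d$.

\subsection*{Volumes}
For vectors $x_1,\dots,x_j$, let $\vol(x_1,\dots,x_j)$ be the square root of their Gram determinant. For a linear map $Q$, put $\vol Q:=\det(Q^TQ)^{1/2}$. Unit vectors have volume at most $1$, and a linear map $G$ multiplies the volume of $j$ vectors by at most $\|G\|^j$. If $X,Y$ are lists of vectors and $P$ is the orthogonal projection onto $X^\perp$, then $\vol(X,Y)=\vol(X)\vol(PY)$.

\subsection*{Moments}
We record the integrability of a random variable $X\in[0,\infty]$ by its \emph{index}
\[
\iota(X):=\inf\{\alpha>0\mid \E\,X^{1/\alpha}<\infty\}.
\]
Thus $\E X^p<\infty$ if $0<p<1/\iota(X)$. We have $\iota(X^a)=a\,\iota(X)$ for $a>0$, and
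\[
\iota(X+Y)\le\max\{\iota(X),\iota(Y)\},\qquad \iota(XY)\le\iota(X)+\iota(Y),
\]
the latter by H\"older's inequality. In particular, taking a maximum of finitely many variables costs nothing. For \emph{independent} $X_1,\dots,X_K$,
\begin{equation}\label{eq:indep}
\iota(X_1\cdots X_K)\le\max_j\iota(X_j),\qquad\text{and hence}\qquad\iota(\min_jX_j)\le\frac1K\max_j\iota(X_j).
\end{equation}
If $g$ is a standard Gaussian vector and $P$ an orthogonal projection of rank $q\ge1$, then $\iota(\|g\|)=0$, and both $1/\|Pg\|$ and $\|g\|/\|Pg\|$ have index at most $1/q$.

For $S\subset\{1,\dots,r\}$, let $\kappa_S$ and $\sigma_k(S)$ be the quantities $\kappa$ and $\sigma_k$ of the subtuple $(\A_i)_{i\in S}$. Clearly $1\le\kappa_S\le\kappa$. Put $V_k(S):=\vol(a_i^k/\|a_i^k\|:i\in S)$, so that $\sigma_k(S)\ge cV_k(S)$. For a random tuple with $|S|\le n_k$, the Gram--Schmidt process writes $V_k(S)$ as a product of independent variables of the form $\|Pg\|/\|g\|$, with ranks $n_k-1,\dots,n_k-|S|+1$. Therefore
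\begin{equation}\label{eq:sigma}
\iota(1/\sigma_k(S))\le\iota(1/V_k(S))\le\frac1{n_k-|S|+1}.
\end{equation}

The angle $\phi\in[0,\pi/2]$ between two random lines in $\R^{n_k}$ has density proportional to $\sin^{m_k-1}\phi$. So the distribution function $F_k$ of $\theta_k(i,j)$ is continuous, and $F_k(x)\asymp x^{m_k}$ on $[0,1]$. Consequently,
\begin{equation}\label{eq:u}
u_k(i,j):=-\tfrac1{m_k}\log F_k(\theta_k(i,j))\quad\text{is exponential with rate $m_k$, and}\quad\theta_k(i,j)\asymp e^{-u_k(i,j)}.
\end{equation}

\subsection*{Regular formats}
For a format $\mathbf p=(p_1,\dots,p_d)$, not necessarily ordered, write $n(\mathbf p)$ and $\Pi(\mathbf p)$ for the analogues of $n$ and $\Pi$. Call $\mathbf p$ \emph{$r$-regular} if the sum $T_1+\dots+T_r$ is direct for some tuple, and hence for almost all tuples. In that case the tensors $b_i=a_i^2\otimes\dots\otimes a_i^d$ of such a tuple are linearly independent, because $x\otimes b_i\in T_i$ for every $x$. The same holds with any other mode omitted. In particular, $r\le p_2\cdots p_d$.

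Regularity persists when a dimension grows: increasing $p_1$ by one adds to each $T_i$ the single direction $e_{p_1+1}\otimes b_i$, and these directions are independent and orthogonal to the old space. We use the following theorem of Blomenhofer and Casarotti \cite[Theorems 1.1 and 4.8]{BC}:
\begin{equation}\label{eq:BC}
\text{$\mathbf p$ is $r$-regular whenever }r\le\Pi(\mathbf p)/n(\mathbf p)-n(\mathbf p).
\end{equation}
It is stated there as nondefectivity over $\mathbb C$. By Terracini's lemma this means that a certain minor is a nonzero polynomial, so it holds over $\R$ as well.

\section{The tail of the condition number}\label{sec:tail}
We prepare the proof of Theorem~\ref{thm:tail} with four lemmata and a proposition. The first lemma explains the exponents \eqref{eq:lambda}. Let $\Psi(u)$ denote the sum of the three smallest entries of a vector $u$, and put $\Phi(T):=e^{-\lambda T}(1+T)^{\mu-1}$.

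\begin{lemma}\label{lem:exp}
Let $d\ge3$, let $u_1,\dots,u_d$ be independent exponential variables with rates $m_1\ge\dots\ge m_d>0$, and define $\lambda,\mu$ by \eqref{eq:lambda}. Then $\Prob[\Psi(u)>T]\asymp\Phi(T)$ for $T\ge0$. Moreover, for all $\xi\in[0,\infty)^d$ and $y,T\ge0$,
\[
\Prob[\Psi(u+\xi)+y>T]\le C\exp\Bigl(\sum_km_k\xi_k+\lambda y\Bigr)\Phi(T).
\]
\end{lemma}
\begin{proof}
Let $M=\sum_k m_k$, and condition on the positions $k,l$ of the smallest and second smallest entry. By lack of memory, the three smallest entries are $X_1$, $X_1+X_2$ and $X_1+X_2+X_3$, where the $X_j$ are independent and exponential with rates $M$, $M-m_k$ and $M-m_k-m_l$. So $\Psi(u)=3X_1+2X_2+X_3$ is a sum of independent exponential variables with rates $M/3$, $(M-m_k)/2$ and $M-m_k-m_l$. These are at least $\lambda_1,\lambda_2,\lambda_3$, with equality for $(k,l)=(1,2)$. In the case of equality the sum has tail $\asymp\Phi(T)$, because the smallest rate $\lambda$ occurs $\mu$ times. This proves the first claim.

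The density of $u+\xi$ is at most $\exp(\sum_k m_k\xi_k)$ times that of $u$. Also $\Prob[\Psi(u)>T-y]\le Ce^{\lambda y}\Phi(T)$, by the first claim if $y\le T$ and trivially otherwise. The second claim follows.
\end{proof}

For a vector $v=(v_1,\dots,v_r)$ made of blocks, let $|v|_j$ be the $j$th largest of the norms $\|v_i\|$, with $|v|_j=0$ for $j>r$. The \emph{trimmed condition number} $\kappa_{(j)}$ is the infimum of all $R\ge0$ such that
\[
|v|_j\le R\,\|v_1+\dots+v_r\|\qquad\text{for all }v\in T_1\times\dots\times T_r.
\]
It measures the sensitivity of the decomposition when the $j-1$ most affected summands are disregarded.

\begin{lemma}\label{lem:reduce}
For every $j\ge1$ we have $\kappa\le C(1+\kappa_{(j)})\max_{|S|=\min\{j,r\}}\kappa_S$.
\end{lemma}
\begin{proof}
Given $v$, put $\beta=\|\sum_iv_i\|$ and let $S$ index its $\min\{j,r\}$ largest blocks. Then $\|v_i\|\le\kappa_{(j)}\beta$ for $i\notin S$. Hence $\|\sum_{i\in S}v_i\|\le(1+r\kappa_{(j)})\beta$, and so $\|v_i\|\le\kappa_S(1+r\kappa_{(j)})\beta$ for $i\in S$.
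\end{proof}

The next proposition is the technical core of the paper. Its proof is given in Appendix~\ref{app}.

\begin{prop}\label{prop:trim}
Let $\mathbf p=(p_1,\dots,p_d)$ be a format with $d\ge3$, and put $p:=\min\{p_2,p_3\}$. Let $h,\ell,s,K$ be positive integers such that
\begin{enumerate}
\item[(i)] $\ell+2h\le p_1$, $\;8Ks+4h\le p$, and $2h\le p_k$ for all $k$;
\item[(ii)] the format $(p_1-\ell-h,\,p_2-h,\dots,p_d-h)$ is $r$-regular;
\item[(iii)] $r\le(p_2-3Ks-2h)(p_3-3Ks-h)\prod_{k\ge4}(p_k-h)$.
\end{enumerate}
Then a random rank-$1$ tuple of length $r$ and format $\mathbf p$ satisfies
\[
\iota(\kappa_{(4Ks)})\le\frac{3\,n(\mathbf p)}{h\ell s}+\frac4{hs}+\frac8{Kp}.
\]
\end{prop}

From now on, $\delta:=n_d^{-1/3}$. The following lemma provides the spare coordinates that the proposition asks for.

\begin{lemma}\label{lem:room}
Let $B\ge1$ and $1\le r\le(1-d(B+d+2)\delta)\,\Pi/n$. Then every format $\mathbf p$ with $(1-B\delta)n_k\le p_k\le n_k$ for all $k$ is $r$-regular.
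\end{lemma}
\begin{proof}
It suffices to treat the smaller format $\mathbf p'$ in which $p_1$ is replaced by $p_1'=\min\{p_1,\lceil n_2/\delta\rceil\}$. Write $n'=n(\mathbf p')$ and $\Pi'=\Pi(\mathbf p')$. If $p_1'=p_1$, then $\Pi'/n'\ge(1-B\delta)^d\,\Pi/n$. Otherwise $p_1'/n'\ge1-d\delta$, and since $n_2\cdots n_d\ge\Pi/n$ we get $\Pi'/n'\ge(1-d\delta)(1-B\delta)^{d-1}\Pi/n$. In both cases $\Pi'/n'\ge(1-d(B+1)\delta)\,\Pi/n$. Furthermore, $n'\le(d+1)n_2/\delta$ and $\Pi/n\ge n_2n_3/d\ge n_2/(d\delta^3)$, so that $n'\le d(d+1)\delta\,\Pi/n$. Thus $r\le\Pi'/n'-n'$, and \eqref{eq:BC} applies.
\end{proof}

Applying H\"older's inequality directly to Lemma~\ref{lem:reduce} would lose a little in the exponent. To avoid this, we show that the trimmed condition number keeps its moments when a few summands are placed arbitrarily. Put
\[
K:=400d^2,\qquad s:=\lceil K\delta n_3\rceil,\qquad \tau:=13Ks\le26K^2\delta n_3 .
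\]
Assumption (a) of Theorem~\ref{thm:tail} forces $\delta<1/C_d$. By enlarging $C_d$ we may therefore take $\delta$ as small as we like in terms of $d$.

\begin{lemma}\label{lem:cond}
Assume \textup{(a)}, with $C_d$ sufficiently large. Then for every $J\subset\{1,\dots,r\}$ with $|J|\le2d$, almost surely
\[
\E\bigl[\kappa_{(\tau)}^{32\lambda}\bigm|a_j^k:\ j\in J,\ 1\le k\le d\bigr]\le C.
\]
\end{lemma}
\begin{proof}
We may assume $r\ge\tau$, as otherwise $\kappa_{(\tau)}=0$. Condition on the factors indexed by $J$. After orthogonal changes of coordinates, which preserve the law of the other factors, the vectors $a_j^k$ with $j\in J$ and $k\le3$ are supported on the first $2d$ coordinates. Let $D_k$ delete these coordinates in mode $k$. For $k\le3$, let $E_k$ be the map on tensors that applies $D_l$ in the two modes $l\in\{1,2,3\}\setminus\{k\}$.

The contraction $E_k$ annihilates $T_j$ for $j\in J$. The tensors $E_k\A_i$, $i\notin J$, form a random rank-$1$ tuple in a smaller format $\mathbf p$, and $E_k$ maps $T_i$ into the tangent space at $E_k\A_i$. Let $R_k$ be the trimmed condition number $\kappa_{(4Ks)}$ of this tuple.

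We apply Proposition~\ref{prop:trim} with $h=\lceil\delta n_d\rceil$ and $\ell=\lceil\delta n_1\rceil$. Condition (i) holds for small $\delta$. Each dimension occurring in (ii) and (iii) differs from the corresponding original dimension by a fraction at most $7K^2\delta$ of it. So (ii) and (iii) follow from Lemma~\ref{lem:room} with $B=7K^2$; for (iii), recall that in an $r$-regular format the product of the last $d-1$ dimensions is at least $r$. Since $h\ell s\ge Kn_1n_3$, $hs\ge Kn_3$, $n(\mathbf p)\le dn_1$ and $p\ge n_3/2$, we obtain $\iota(R_k)\le(3d+20)/(Kn_3)$.

Next we recover $v_i\in T_i$, $i\notin J$, from its three images. For $k\le 3$ the map
\[
\pi_k\colon x\mapsto\frac{\langle D_kx,D_ka_i^k\rangle}{\|D_ka_i^k\|^2}\,a_i^k
\]
fixes $a_i^k$. It is the composition of $D_k$ with a map of norm $\|a_i^k\|/\|D_ka_i^k\|\ge1$. Letting the identity act in the modes $k\ge4$, we have
\[
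v_i=(I\otimes\pi_2\otimes\pi_3+\pi_1\otimes I\otimes\pi_3+\pi_1\otimes\pi_2\otimes I-2\,\pi_1\otimes\pi_2\otimes\pi_3)\,v_i,
\]
as one checks on tensors that differ from $\A_i$ in a single factor. Hence
\[
\|v_i\|\le5\,\omega_i\max_{k\le3}\|E_kv_i\|,\qquad\text{where }\omega_i:=\prod_{k\le3}\frac{\|a_i^k\|}{\|D_ka_i^k\|}.
\]
The $\omega_i$ are independent and have index at most $2/n_3$. Their $K$th largest value $\omega$ is a maximum of minima of $K$ of them, so $\iota(\omega)\le2/(Kn_3)$ by \eqref{eq:indep}.

For any $v$, the inequality $\|v_i\|\le5\omega\max_kR_k\,\|\sum_jv_j\|$ can thus fail for at most $2d+K+12Ks<\tau$ indices $i$. So $\kappa_{(\tau)}\le5\omega\max_kR_k$. The law of the right-hand side does not depend on the conditioned values. Its index is at most $(3d+22)/(Kn_3)<1/(32dn_3)$, and $\lambda\le\lambda_3\le dn_3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
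We first show that
\begin{equation}\label{eq:twosided}
\Prob[\log\kappa>T]\asymp\Phi(T)\qquad(T\ge0).
\end{equation}
By \eqref{eq:u} we have $1/\Theta(1,2)\asymp e^{\Psi(u)}$ with $u=(u_k(1,2))_k$. So Theorem~\ref{thm:det} and Lemma~\ref{lem:exp} give the lower bound for every $r\ge2$, and the upper bound in case (b).

In case (c) we have $n_2>n_3$, so $\lambda=m_3$ and $\mu=1$. The variable $Y=1/(\sigma_1\sigma_2)$ is independent of the third mode, and has index at most $1/n_3$ by \eqref{eq:indep} and \eqref{eq:sigma}. By Theorem~\ref{thm:det}(2),
\[
\Prob[\kappa>t]\le\sum_{i<j}\Prob[\theta_3(i,j)\le CY/t]\le Ct^{-m_3}\,\E\,Y^{m_3}\le Ct^{-m_3}.
\]

Now assume (a). Modes of small dimension need separate treatment, because $\tau$ vectors may be dependent in them. Let $q\ge3$ be the smallest index for which
\[
m_0:=m_{q+1}+\dots+m_d\le m_q/2;
\]
the index $q=d$ always qualifies. For $3\le j<q$ we have $m_j<2d\,m_{j+1}$, so $m_q\ge(2d)^{-d}m_3$. For small $\delta$ we therefore have $\tau\le m_q/15$.

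Fix a set $S$ of size $\min\{\tau,r\}$ and, for each mode $k$, two distinct indices $i_k,j_k\in S$. Define
\[
u_k:=u_k(i_k,j_k),\qquad \epsilon_k:=\log\frac{\theta_k(i_k,j_k)}{V_k(S)}\ge0\quad(k\le q),\qquad\rho:=\log(1+\kappa_{(\tau)}).
\]
If $q<d$, put $u_0:=\min_{k>q}u_k$, which is exponential with rate $m_0$. If $q=d$, omit all entries with index $0$ below. Let
\[
u:=(u_1,\dots,u_q,u_0),\qquad\xi(\epsilon):=\bigl(\tfrac23\epsilon_1,\dots,\tfrac23\epsilon_q,\ \tfrac13(\epsilon_1+\dots+\epsilon_q)\bigr).
\]
The rates of $u$ are nonincreasing and give the same $\lambda_1,\lambda_2,\lambda_3$ as before, because $q\ge3$.

Suppose that $S$ attains the maximum in Lemma~\ref{lem:reduce} for $j=\tau$, and that $(i_k,j_k)$ minimizes $\theta_k$ among the pairs in $S$ for each $k$. Then that lemma and Theorem~\ref{thm:det}(2) give
\[
\log\kappa\le C+\rho+(u_k+\epsilon_k)+(u_l+\epsilon_l)+u_p
\]
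for all distinct $k,l\in\{1,\dots,q\}$ and all $p\in\{0,\dots,q\}\setminus\{k,l\}$. If $p\neq0$, we average this over the three ways of choosing which member of $\{k,l,p\}$ comes last. If $p=0$, we use $\epsilon_k+\epsilon_l\le\xi_k+\xi_l+\xi_0$. Taking the minimum over all triples, we obtain
\[
\log\kappa\le C+\Psi(u+\xi(\epsilon))+\rho .
\]
There are finitely many choices of $S$ and of the pairs. By a union bound, it suffices to prove for each fixed choice that
\begin{equation}\label{eq:goal}
\Prob[\Psi(u+\xi(\epsilon))+\rho>T]\le C\,\Phi(T).
\end{equation}

Let $\mathcal G$ be the $\sigma$-algebra generated by the $2d$ vectors $a^k_{i_k},a^k_{j_k}$. It determines $u$. Running the Gram--Schmidt process with these vectors first shows that the $\epsilon_k$ are independent of each other and of $\mathcal G$, and that $\iota(e^{\epsilon_k})\le1/(n_k-\tau+1)$. As $\tau\le m_k/15$, the variable $\exp(\frac{14}{15}\sum_{k=1}^qm_k\epsilon_k)$ is integrable. Lemma~\ref{lem:cond} with $J=\bigcup_k\{i_k,j_k\}$ gives $\E[e^{32\lambda\rho}\mid\mathcal G]\le C$. By H\"older's inequality with exponents $16/15$ and $16$,
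\begin{equation}\label{eq:holder}
\E\Bigl[\exp\Bigl(\tfrac78\sum_{k=1}^qm_k\epsilon_k+2\lambda\rho\Bigr)\Bigm|\mathcal G\Bigr]\le C.
\end{equation}

We split the event in \eqref{eq:goal} according to the integer parts $z\in\mathbb Z_{\ge0}^q$ of $\epsilon$ and $y\in\mathbb Z_{\ge0}$ of $\rho$. Each piece is contained in the intersection of the events
\[
\{\Psi(u+\xi(z+\mathbf 1))+y+1>T\}\qquad\text{and}\qquad\{\epsilon\ge z,\ \rho\ge y\}.
\]
The first belongs to $\mathcal G$. Since $\frac23m_k+\frac13m_0\le\frac56m_k$ for $1\le k\le q$, Lemma~\ref{lem:exp} bounds its probability by $C\exp(\frac56\sum_km_kz_k+\lambda y)\Phi(T)$. By \eqref{eq:holder}, the second has conditional probability at most $C\exp(-\frac78\sum_km_kz_k-2\lambda y)$ given $\mathcal G$. So the probability in \eqref{eq:goal} is at most
\[
C\,\Phi(T)\sum_{z,y}\exp\Bigl(-\tfrac1{24}\sum_{k=1}^qm_kz_k-\lambda y\Bigr)\le C\,\Phi(T).
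\]
This completes the proof of \eqref{eq:twosided}, which already implies the statement about moments.

It remains to pass to an asymptotic equivalence. By scale invariance, we may draw the $a_i^k$ uniformly from unit balls. Then $\Prob[\kappa>t]$ is a constant multiple of the volume of the fiber over $t$ of a semialgebraic family of bounded sets. By the theorem of Comte, Lion and Rolin \cite{CLR00}, such a volume is a polynomial in globally subanalytic functions of $t$ and their logarithms. For large $t$ it is thus a polynomial in $\log t$ whose coefficients are convergent Puiseux series in $1/t$. Hence it is asymptotic to $c\,t^{-a}(\log t)^b$ for some $a$, $b$ and $c>0$, and \eqref{eq:twosided} forces $a=\lambda$ and $b=\mu-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
For $d=3$, the number $\lambda_j$ is the average of $m_j,\dots,m_3$. So $\lambda=m_3$, and $\lambda_j=\lambda$ exactly when $n_j=n_3$. The claims about the tail and the moments follow from Theorem~\ref{thm:tail}. The algebraic set $\Sigma$ is a null set, and its codimension $e$ is at most $n_3-1$ by \cite[Lemma 3.6]{BV20}. It contains a manifold of codimension $e$, so $\E\,\kappa^e=\infty$ by \cite[Theorem 1.4]{BV20}. Hence $e\ge n_3-1$.
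\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
The hypothesis forces $N>C_d'$, so we may assume that $N$ is large in terms of $d$. Apply Proposition~\ref{prop:trim}, this time with $K=1$, $s=\lfloor N/100\rfloor$ and $h=\ell=\lceil50\sqrt d\,\rceil$. Condition (i) is clear. The right-hand side of (iii) is at least $N^{d-1}/2\ge\Pi/n$. By \eqref{eq:BC}, condition (ii) holds if $r\le(1-2dh/N)\Pi/n-dN$. Since $dN\le(d^2/N)\Pi/n$, this is the case when $C_d'\ge2dh+d^2$. We get
\[
\iota(\kappa_{(4s)})\le\frac{600d}{h^2}+\frac4{hs}+\frac8N\le\frac12 .
\]
For $2\le|S|\le4s$, Theorem~\ref{thm:det}(2), \eqref{eq:indep} and \eqref{eq:sigma} give $\iota(\kappa_S)\le2/N$. By Lemma~\ref{lem:reduce}, $\iota(\kappa)<1$.
\end{proof}

\section{The condition number, angles, and distance to ill-posedness}\label{sec:det}
We now prove the deterministic result that was used above.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
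We may assume that all $a_i^k$ are unit vectors.

(1) It suffices to treat $r=2$. Choose signs so that $\langle a_1^k,a_2^k\rangle\ge0$, and write $\theta_k=\theta_k(1,2)$. Put $f_k=(a_1^k+a_2^k)/2$ and $g_k=(a_1^k-a_2^k)/2$. Then $\|g_k\|\le\theta_k$, and the component of $g_k$ orthogonal to $a_1^k$ has norm $\theta_k/2$. The curve
\[
\gamma(t):=(f_1+tg_1)\otimes\dots\otimes(f_d+tg_d)=\sum_{j=0}^dt^j\Gamma_j
\]
satisfies $\gamma(1)=\A_1$ and $\gamma(-1)=\A_2$. So $v_1:=\gamma(1)-\gamma'(1)$ lies in $T_1$, and $v_2:=-\gamma(-1)-\gamma'(-1)$ lies in $T_2$. Their sum is the error of the trapezoidal rule for $\gamma'$:
\[
v_1+v_2=\sum_{j\ge3\text{ odd}}2(1-j)\Gamma_j .
\]
Every term of $\Gamma_j$, $j\ge3$, contains at least three of the $g_k$. Hence $\|v_1+v_2\|\le d\,2^{d+1}\Theta(1,2)$.

On the other hand, let $\theta=\max_k\theta_k$. The triangle inequality gives $\|v_1\|\ge1-d\theta$. The component of $v_1$ orthogonal to $\A_1$ has norm $\frac12(\sum_k\theta_k^2)^{1/2}\ge\theta/2$. Together these give $\|v_1\|\ge1/(2d+1)$, and (1) follows from \eqref{eq:kappa}.

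(2) Reorder the modes so that $(k,l)=(1,2)$, and assume $\sigma_1\sigma_2>0$. Put $c_i=a_i^3\otimes\dots\otimes a_i^d$ and $\theta=\min_{i\neq j}\theta_p(i,j)$. For $i\neq j$ we have $|\langle c_i,c_j\rangle|\le|\langle a_i^p,a_j^p\rangle|\le1-\theta^2/2$, and so
\begin{equation}\label{eq:two}
\|\alpha c_i+\beta c_j\|^2\ge\tfrac12\theta^2(\alpha^2+\beta^2).
\end{equation}
For $k=1,2$, let $G_k$ be the square matrix whose columns are $a_1^k,\dots,a_r^k$, followed by an orthonormal basis of their orthogonal complement. Then $G:=G_1\otimes G_2\otimes I$ satisfies
\begin{equation}\label{eq:G}
\|G\|\le r,\qquad\|G^{-1}\|=1/(\sigma_1\sigma_2).
\end{equation}
For $v_i\in T_i$ we can write
\[
v_i':=G^{-1}v_i=x_i\otimes e_i\otimes c_i+e_i\otimes y_i\otimes c_i+e_i\otimes e_i\otimes z_i .
\]
View tensors as matrices, indexed by the first two modes, with entries in $\R^{n_3\times\dots\times n_d}$. Then $v_i'$ is supported on row $i$ and column $i$, and its off-diagonal entries are multiples of $c_i$. Each entry of $\sum_iv_i'$ thus either comes from a single $v_i'$, or is the sum of a multiple of $c_i$ from $v_i'$ and a multiple of $c_j$ from $v_j'$. By \eqref{eq:two}, $\|\sum_iv_i'\|^2\ge\frac12\theta^2\sum_i\|v_i'\|^2$. With \eqref{eq:G} this gives the bound.

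For $r=2$ we have $\sigma_k^2=1-|\langle a_1^k,a_2^k\rangle|\ge\theta_k(1,2)^2/2$. Choosing the three modes with the largest angles gives $\kappa\le4\sqrt2/\Theta(1,2)$.

(3) Work in the affine chart in which the lines are spanned by vectors $(1,y_i^k)$, and collect the coordinates in a vector $y$. The map $y\mapsto\epsilon y$ is induced by invertible linear maps in each mode, which preserve $\Sigma$. So in this chart $\Sigma$ is a closed cone containing the origin. As $\Sigma$ is a proper algebraic subset, the chart contains a point $y\notin\Sigma$. The Euclidean distance from $x_\epsilon:=\epsilon y$ to $\Sigma$ is a fixed positive multiple of $\epsilon$. Near the origin, the Riemannian distance $\dist_{\mathrm w}$ is comparable to the Euclidean one. Finally, $\Theta(1,2)\le C\epsilon^3$ at $x_\epsilon$, and (1) applies.
\end{proof}

\section{Conclusions}\label{sec:concl}
When all dimensions are large, the tail of the condition number of a random rank-$1$ tuple has the same order as that of a single pair of its summands, for all ranks up to $(1-o(1))\Pi/n$. The condition number of a pair is, up to constants, the inverse of a product of three angles. This product accounts for the logarithmic factors, for the early divergence of moments when $d\ge4$, and for the failure of a converse to \eqref{eq:BV}.

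Some questions remain open. The constant $C_d$ given by the proof is large, and we do not know whether the exponent $1/3$ in Theorem~\ref{thm:tail}(a) can be improved. When the smallest dimension is small, only cases (b) and (c) apply; for $N\times N\times3$ tensors they reach about two thirds of $\Pi/n$. We have not computed the constant $c$ in the asymptotics, nor its growth with $r$.

\appendix
\section{Proof of Proposition~\ref{prop:trim}}\label{app}
Throughout the appendix the format is $\mathbf p$, and $n=n(\mathbf p)$.

\subsection{Negative moments of volumes}
Bounding negative moments of a polynomial through its leading monomial is a known device. It is an elementary counterpart of the semicontinuity of log canonical thresholds \cite{DK01}; see also \cite{Kosov} for Gaussian polynomials with bounded degree in each variable. We apply it to a product of shifted copies of a polynomial.

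\begin{lemma}\label{lem:window}
Let $f\ne0$ be a real polynomial in vectors $x_j\in\R^{q_j}$, $1\le j\le N$, of degree at most $D$ in each vector. Let $g_j\in\R^{q_j+h}$ be independent standard Gaussian vectors. For $0\le t\le h$, let $f_t$ be obtained by substituting for each $x_j$ the coordinates $t+1,\dots,t+q_j$ of $g_j$. Then
\[
\iota\bigl(1/\max_t|f_t|\bigr)\le D/(h+1).
\]
\end{lemma}
\begin{proof}
Order the scalar variables $x_{j,a}$ first by $j$ and then by $a$, do the same for the $g_{j,a}$, and use the lexicographic order on monomials. Let $\prod x_{j,a}^{e_{j,a}}$ be the leading monomial of $f$. Shifting preserves the order of the variables, so $f_t$ has leading monomial $\prod g_{j,a+t}^{e_{j,a}}$. In the leading monomial of $F:=f_0f_1\cdots f_h$, the exponent of $g_{j,a}$ is therefore
\[
\sum_te_{j,a-t}\le\sum_be_{j,b}\le D,
\]
where exponents with an index out of range are zero.

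Let $0<\beta<1/D$ and let $g$ be a standard normal variable. Consider a univariate polynomial $P$ of degree $e\le D$ with leading coefficient $\alpha$. Factoring $P$ and applying H\"older's inequality gives
\[
\E\,|P(g)|^{-\beta}\le|\alpha|^{-\beta}\sup_{z\in\mathbb C}\E\,|g-z|^{-e\beta}\le C_\beta|\alpha|^{-\beta}.
\]
Apply this to $F$ as a polynomial in the first variable, then to its leading coefficient as a polynomial in the second variable, and so on. The degrees that occur are the exponents of the leading monomial of $F$. Hence $\E\,|F|^{-\beta}<\infty$. Since $\max_t|f_t|^{h+1}\ge|F|$, the lemma follows.
\end{proof}

For a rank-$1$ tuple, let $\Delta$ be the volume of the list obtained by concatenating orthonormal bases of $T_1,\dots,T_r$.

\begin{lemma}\label{lem:vol}
Consider a random rank-$1$ tuple of length $r$ and format $\mathbf p$, and let $1\le h<\min_kp_k$.
\begin{enumerate}
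\item If $r\le\prod_k(p_k-h)$, then $\iota(1/\vol(\A_1,\dots,\A_r))\le1/h$. This holds for every order $d\ge1$.
\item If $(p_1-h,\dots,p_d-h)$ is $r$-regular, then $\iota(1/\Delta)\le n/h$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) In the format $(p_k-h)_k$, the matrix with columns $\A_i$ has an $r\times r$ minor $f\neq0$, as one sees by taking distinct standard basis tensors. It has degree one in each factor. Each $f_t$ is a minor of the corresponding matrix in format $\mathbf p$, so $|f_t|\le\vol(\A_1,\dots,\A_r)$. Apply Lemma~\ref{lem:window}.

(2) For $0\le t\le h$, consider the windows $I_k=\{t+1,\dots,t+p_k-h\}$. Let $M_t$ be the matrix with columns
\[
a_i^1\otimes\dots\otimes a_i^{k-1}\otimes e_j\otimes a_i^{k+1}\otimes\dots\otimes a_i^d\in T_i
\]
for all $(i,k,j)$, except those with $k\ge2$ and $j=t+1$. There are $n$ columns for each $i$. We select $rn$ rows in two stages.

First take the columns with $j\in I_k$, restricted to the rows in $I_1\times\dots\times I_d$. Generically they form bases of the tangent spaces of the tuple truncated to the windows. By regularity, this submatrix has a maximal minor $\varphi$ that is a nonzero polynomial in the truncated factors. Select its rows.

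Next, for each $k$ and each $j\notin I_k$, take the $r$ columns $(i,k,j)$. Restrict them to the rows whose $k$th index is $j$ and whose other indices lie in the windows. This gives the truncated rank-$1$ tensors with mode $k$ omitted, which are generically independent by regularity. Select the rows of an $r\times r$ minor $\varphi_k\ne0$.

The columns $(i,k,j)$ with $j\notin I_k$ vanish on all selected rows except those selected for the pair $(k,j)$. So the resulting square submatrix is block triangular, with determinant $\pm\varphi\prod_k\varphi_k^h$. If we make the same choices relative to the windows for every $t$, these determinants are, up to sign, the shifts $f_t$ of one polynomial $f\ne0$ in the truncated factors. The vector $a_i^k$ occurs in at most $n$ columns, linearly in each, so $f$ has degree at most $n$ in it.

Finally, express the columns of $M_t$ in orthonormal bases of the $T_i$. Hadamard's inequality shows that $|f_t|\le\vol M_t\le\Delta\cdot X_t$, where $X_t$ is the product of the column norms. Since $\iota(X_t)=0$, Lemma~\ref{lem:window} gives the claim.
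\end{proof}

\subsection{From volumes to trimmed condition numbers}
The next lemma turns a weak bound on a volume into a strong bound for vectors that are spread out. It does so by using $\ell$ further Gaussian coordinates.

\begin{lemma}\label{lem:rows}
Let $\W=\W_1\times\dots\times\W_r$ be a product of Euclidean spaces. Let $L_i$ be random linear maps from $\W_i$ to a common Euclidean space, with $\iota(\|L_i\|)=0$. Let $g_1,\dots,g_r$ be independent standard Gaussian vectors of the same dimension, greater than $\ell$, which are independent of the $L_i$. Let $g_i'$ be $g_i$ without its last $\ell$ coordinates, and put
\[
Qw:=\sum_ig_i\otimes L_iw_i,\qquad Q'w:=\sum_ig_i'\otimes L_iw_i .
\]
Assume that $Q'$ is almost surely injective. Let $j,s\ge1$, and let $\eta>0$ be a function of the $L_i$ such that, for every $w\in\W$, some $s$ of the vectors $L_iw_i$ have volume at least $\eta|w|_j^s$. Then $R:=\max_{w\ne0}|w|_j/\|Qw\|$ satisfies
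\[
\iota(R)\le\frac{1+\iota(1/\vol Q')}{\ell s}+\frac{\iota(1/\eta)}s .
\]
\end{lemma}
\begin{proof}
Let $N=\dim\W$, and let $M(w)$ be the matrix with columns $L_iw_i$. Then
\[
\|Qw\|^2=\|Q'w\|^2+\sum_{a=1}^\ell\|M(w)\gamma_a\|^2,
\]
where $\gamma_1,\dots,\gamma_\ell\in\R^r$ are independent standard Gaussian vectors, independent of $Q'$ and of the $L_i$. Averaging over them gives
\[
\E_\gamma\,e^{-\|Qw\|^2/2}=e^{-\|Q'w\|^2/2}\det\bigl(I+M(w)^TM(w)\bigr)^{-\ell/2}.
\]
The determinant is the sum of all principal minors of $M(w)^TM(w)$, so it is at least $\eta^2|w|_j^{2s}$. By Fubini's theorem, the variable
\[
Z:=\eta^\ell\,\vol Q'\int_\W|w|_j^{\ell s}\,e^{-\|Qw\|^2/2}\,\mathrm dw
\]
has $\E\,Z\le(2\pi)^{N/2}$, and so $\iota(Z)\le1$.

Choose $w^0$ with $\|Qw^0\|=1$ and $|w^0|_j=R$. The function $|\cdot|_j$ is $1$-Lipschitz. On the ball of radius $1/(1+\|Q\|)$ around $w^0$ we thus have $\|Qw\|\le2$ and $|w|_j\ge R-1$. Restricting the integral to this ball yields
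\[
\max\{R-1,0\}^{\ell s}\le C\,Z\,(1+\|Q\|)^N\,\eta^{-\ell}\,(\vol Q')^{-1}.
\]
Take indices, and use $\iota(\|Q\|)=0$.
\end{proof}

To apply the lemma we need a supply of independent tangent vectors. Let $b_i$ be the unit vector in the direction of $a_i^2\otimes\dots\otimes a_i^d$. Let $\W_i$ be the orthogonal complement of $b_i$ in the tangent space at $b_i$ to the manifold of rank-$1$ tensors of order $d-1$. Then there is an orthogonal decomposition
\begin{equation}\label{eq:split}
T_i=(\R^{p_1}\otimes b_i)\oplus(a_i^1\otimes\W_i).
\end{equation}

\begin{lemma}\label{lem:third}
Let $|S|=3s$, and let $w_i\in\W_i$, $i\in S$, have norm at least $1$. Then there is $S'\subset S$ with $|S'|=s$ and
\[
\vol\bigl((b_i)_{i\in S},(w_i)_{i\in S'}\bigr)\ge c\,\bigl(\sigma_2(S)\sigma_3(S)\bigr)^{4s}.
\]
\end{lemma}
\begin{proof}
Assume $S=\{1,\dots,3s\}$ and $\sigma_2(S)\sigma_3(S)>0$. Construct $G$ as in the proof of Theorem~\ref{thm:det}(2), now for the subtuple $S$ and the modes $2$ and $3$, and view tensors as matrices indexed by these two modes. The vectors $b_i':=G^{-1}b_i$ are orthonormal, and $b_i'$ is supported on the entry $(i,i)$. Let $w_i'$ be the component of $G^{-1}w_i$ orthogonal to $b_i'$. It is supported on row $i$ and column $i$, so it is orthogonal to all $b_j'$. Since $w_i$ has distance at least $1$ from $\R b_i$, we have $\|w_i'\|\ge1/\|G\|\ge1/(3s)$.

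Select an entry of $w_i'$ of largest norm. This norm is at least $c$, and the entry is in position $(i,j(i))$ or $(j(i),i)$ for some $j(i)$. Join $i$ to $j(i)$ whenever $j(i)\in S\setminus\{i\}$. No subgraph of the resulting graph on $S$ has more edges than vertices. So every subgraph has a vertex of degree at most two, and the graph is $3$-colorable. Let $S'$ be an independent set of size $s$.

For distinct $i,i'\in S'$, the tensor $w'_{i'}$ vanishes at the entry selected for $i$. Projecting onto the selected entries therefore makes the $w_i'$, $i\in S'$, orthogonal, with norms at least $c$. Hence $\vol((b_i')_{i\in S},(w_i')_{i\in S'})\ge c$. This is the volume of the image under $G^{-1}$ of the $4s$ vectors in the statement, and $\|G^{-1}\|=1/(\sigma_2(S)\sigma_3(S))$.
\end{proof}

\subsection{Conclusion of the proof}
\begin{proof}[Proof of Proposition~\ref{prop:trim}]
We may assume $r\ge4Ks$. By \eqref{eq:split}, tangent vectors have the form $v_i=x_i\otimes b_i+a_i^1\otimes w_i$ with $w_i\in\W_i$. We bound most of the $w_i$ first, and then most of the $x_i$.

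For a set $S$ and $k=2,3$, let $P_{k,S}$ be the orthogonal projection onto the complement of the span of the $a_i^k$, $i\in S$. Put $P_S:=P_{2,S}\otimes P_{3,S}\otimes I$. This orthogonal projection annihilates $b_i$ and $\W_i$ for $i\in S$. For $i\notin S$,
\begin{equation}\label{eq:PS}
P_Sb_i=\nu_i^{-1}\,P_{2,S}a_i^2\otimes P_{3,S}a_i^3\otimes a_i^4\otimes\dots\otimes a_i^d,\qquad\nu_i:=\prod_{k\ge2}\|a_i^k\|.
\end{equation}
Conditionally on the factors indexed by $S$, the tensors $\nu_iP_Sb_i$, $i\notin S$, form a random rank-$1$ tuple of format $(p_2-|S|,p_3-|S|,p_4,\dots,p_d)$. Note that $\iota(\nu_i)=0$.

\smallskip
\emph{Step 1: the components $w_i$.} Let $P$ be the orthogonal projection onto the complement of $U:=\operatorname{span}(b_1,\dots,b_r)$. We apply Lemma~\ref{lem:rows} with $g_i=a_i^1$, $L_i=P|_{\W_i}$ and $j=3Ks$. Here $\W_i$ is identified with a fixed Euclidean space by an orthonormal basis that depends measurably on $b_i$. Observe that
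\begin{equation}\label{eq:Q}
Qw=(I\otimes P)(v_1+\dots+v_r).
\end{equation}

Let $\Delta'$ be the volume $\Delta$ of the tuple $(g_i'\otimes b_i)_i$, which has format $(p_1-\ell,p_2,\dots,p_d)$. Compute it in orthonormal bases adapted to \eqref{eq:split}. The unit vectors $e_a\otimes b_i$ span $\R^{p_1-\ell}\otimes U$ and have volume at most $1$. Projecting the remaining basis vectors away from this space gives the columns of $Q'$, each divided by the corresponding $\|g_i'\|$. Thus
\[
\Delta'\le\vol Q'\cdot\prod_i\|g_i'\|^{-\dim\W_i}.
\]
By \eqref{eq:indep} and (i), the product has index at most $n/(p_1-\ell)\le n/h$. By (ii) and Lemma~\ref{lem:vol}(2), $\iota(1/\Delta')\le n/h$. So $Q'$ is almost surely injective, and
\begin{equation}\label{eq:volQ}
\iota(1/\vol Q')\le2n/h .
\end{equation}

Next we construct $\eta$. For $|S|=3s$ put
\[
Y_S:=\frac1{\sigma_2(S)\sigma_3(S)},\qquad H_S:=\vol(P_Sb_i:i\notin S).
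\]
By \eqref{eq:indep}, \eqref{eq:sigma} and (i) we have $\iota(Y_S)\le2/p$. By \eqref{eq:PS}, (iii) and Lemma~\ref{lem:vol}(1) we have $\iota(1/H_S)\le1/h$. Let $H:=\min_SH_S$. Let $Y$ be the maximum of $\min\{Y_{S_1},\dots,Y_{S_K}\}$ over all families of $K$ disjoint sets of size $3s$. Variables attached to disjoint sets are independent, so $\iota(Y)\le2/(Kp)$ by \eqref{eq:indep}.

Suppose that $|w|_{3Ks}=1$, and split the $3Ks$ largest blocks into $K$ groups of size $3s$. One group $S$ has $Y_S\le Y$. Take $S'\subset S$ from Lemma~\ref{lem:third}. Since $\vol(b_1,\dots,b_r)\le1$, and since $P_S$ annihilates $b_i$ and $w_i$ for $i\in S$,
\begin{align*}
\vol(Pw_i:i\in S')&\ge\vol\bigl(b_1,\dots,b_r,(w_i)_{i\in S'}\bigr)\\
&\ge\vol\bigl((b_i)_{i\in S},(w_i)_{i\in S'}\bigr)\,H_S\ \ge\ c\,Y^{-4s}H=:\eta .
\end{align*}
By homogeneity, $\eta$ satisfies the hypothesis of Lemma~\ref{lem:rows}, and $\iota(1/\eta)\le8s/(Kp)+1/h$. With \eqref{eq:Q}, \eqref{eq:volQ} and $h\le n$, the lemma yields a variable $R$ such that
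\begin{equation}\label{eq:step1}
|w|_{3Ks}\le R\,\|v_1+\dots+v_r\|\ \text{ for all }v,\qquad\iota(R)\le\frac{3n}{h\ell s}+\frac1{hs}+\frac8{Kp}.
\end{equation}

\smallskip
\emph{Step 2: an estimate for scalar coefficients.} Fix $S$ with $|S|=3Ks$, and condition on the factors indexed by $S$. We apply Lemma~\ref{lem:rows} to the indices $i\notin S$, with $h$ in place of $\ell$, with $j=s$, and with
\[
\W_i=\R,\qquad g_i=P_{2,S}a_i^2,\qquad L_i=P_{3,S}a_i^3\otimes a_i^4\otimes\dots\otimes a_i^d .
\]
For $\eta$ we take the least volume of $s$ of the vectors $L_i$. Lemma~\ref{lem:vol}(1) gives $\iota(1/\eta)\le1/h$, because $s\le p_3-3Ks-h$ by (i). By (iii) it also gives $\iota(1/\vol Q')\le1/h$. We obtain a variable $R_S$, whose conditional law does not depend on the conditioned values, such that
\begin{equation}\label{eq:step2}
|\alpha|_s\le R_S\Bigl\|\sum_{i\notin S}\alpha_i\nu_iP_Sb_i\Bigr\|\ \text{ for all real }(\alpha_i)_{i\notin S},\qquad\iota(R_S)\le\frac3{hs}.
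\end{equation}

\smallskip
\emph{Step 3: the components $x_i$.} Let $\|v_1+\dots+v_r\|\le1$, and let $S$ index the $3Ks$ largest of the $w_i$. By \eqref{eq:step1}, $\|w_i\|\le R$ for $i\notin S$. Applying $I\otimes P_S$ to $\sum_iv_i$ removes the terms with $i\in S$, and gives
\[
\Bigl\|\sum_{i\notin S}x_i\otimes P_Sb_i\Bigr\|\le X:=1+R\sum_i\|a_i^1\|.
\]
There is a unit vector $y$ with $|\langle y,x_i\rangle|\ge c\|x_i\|$ for all $i$. Indeed, if $c$ is small in terms of $r$ and $p_1$, a random unit vector violates each of these inequalities with probability less than $1/r$. Contract the first mode with $y$, and apply \eqref{eq:step2} to $\alpha_i=\langle y,x_i\rangle/\nu_i$. This shows that $\|x_i\|\le C\nu_iR_SX$ for all but at most $s-1$ indices $i\notin S$.

In total, fewer than $3Ks+s\le4Ks$ indices have been excluded. For the others we use $\|v_i\|\le\|x_i\|+\|a_i^1\|\,\|w_i\|$, and conclude that
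\[
\kappa_{(4Ks)}\le C\,X\,\bigl(1+\max_i\nu_i\cdot\max_SR_S\bigr).
\]
By \eqref{eq:step1} and \eqref{eq:step2}, the right-hand side has index at most $\frac{3n}{h\ell s}+\frac4{hs}+\frac8{Kp}$.
\end{proof}

\end{document}
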